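# How Many Sensors Must Be Activated to Select One?

Claude

*Autonomous unpublished manuscript*

## Abstract

A base station that learns which sensor to query, but cannot store a weight for every sensor, must spend communication on finding the sensor it wants. The Distributed EXP3 algorithm of Golovin, Faulkner and Krause activates about $\ln n$ of the $n$ sensors for each one it selects. We ask how many activations are necessary, and determine the answer, constant included. It depends on what the adversary can see. If the adversary observes who communicates but not the memories of the nodes, one activation suffices. With polylogarithmic memory per node, the base station can contact only the sensor it selects and still attain the optimal high-probability regret of centralized bandit algorithms. If the adversary can read the memories, $1+\ln 2\approx1.693$ activations per round are necessary and sufficient for vanishing average regret. We also find the optimal average regret for every smaller budget. Both protocols extend to selecting several sensors under submodular utilities.

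## 1. Introduction

Radio use is a major drain on a sensor's battery, so a sensor selection algorithm should leave the unselected sensors asleep. This is difficult when the selection is learned online and the base station is small. The record of which sensors have been useful is then kept by the sensors themselves, and consulting it activates them.

Golovin, Faulkner and Krause [7] studied this setting in their star network model. Their Poisson Multinomial Sampling (PMS) protocol has the sensors wake independently at total rate $\alpha$, after which the base station picks one of them. With probability $e^{-\alpha}$ nobody wakes. To select a sensor in every round they take $\alpha=\ln n$, which costs $\ln n+O(1)$ activations [7, Cor. 5]. Known tools reduce this to a constant: one can store a dynamic sampling structure [9, 14] across the sensors. That route still costs at least two activations, one to look up a name and one to reach its owner. We ask whether any overhead is needed at all.

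**Selection without overhead.** It might seem that some is. An adaptive adversary can withhold reward from any few sensors it expects to be chosen. The base station therefore needs, in every round, an unpredictable name from a set of good sensors too large to remember. We show that the selected sensors can supply these names. Each carries a small bag of name tokens, which it shuffles with the base station's bag whenever it is selected. After logarithmically many visits per sensor, the bags hold nearly independent samples, even conditioned on the entire sequence of visits. These samples then generate later visits.

**Adversary models.** The tokens must stay secret. Distributed EXP3 needs no secrets, since its guarantee survives an adversary who reads every memory. We show that this robustness has an exact price. Against such an adversary, the best average regret with $a$ activations per round is asymptotically

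$$
\rho(a)=\begin{cases}e^{-a}, & 0\le a\le \ln 2,\\ (1+\ln 2-a)/2, & \ln 2\le a\le 1+\ln 2.\end{cases}\tag{1.1}
$$

So PMS is optimal up to rate $\ln2$. Any further budget should go to rounds in which nobody wakes.

**Our main contributions.**

- A protocol with exactly one activation per round and optimal high-probability regret against adaptive adversaries. It uses no cryptographic assumption and no shared randomness (Theorem 3).
- A protocol that attains (1.1) against adversaries who read all memories (Theorem 4).
- A matching lower bound for any base station with $o(n)$ bits, even if the sensors have unlimited memory and see their own rewards before deciding to wake (Theorem 5).
- Selection of $k$ sensors with no $(1-1/e)$-regret and at most $k$ activations per round (Corollary 6).

## 2. The Activation Problem

A server (base station) is linked to a set $V$ of $n\ge2$ sensors, which have no links to each other. Every node knows its name, $n$, the horizon $T\geq n$ and the current round, and has private coins. We measure the memory that a node keeps between rounds, and do not restrict computation within a round. Round $t$ proceeds as follows.

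1. The adversary fixes rewards $r_t\in[0,1]^V$.
2. Each sensor decides, from its own memory and coins, whether to *wake*.
3. The server may *poll* other sensors, one after another. A sensor that wakes or is polled is *active*, and may exchange messages with the server for the rest of the round.
4. The server selects at most one active sensor $v_t$, and receives and observes $r_t(v_t)$. It may then poll further sensors. Selecting nothing earns reward $0$.

Let $A_t$ be the number of active sensors in round $t$. The regret is

$$R_T=\max_{u\in V}\sum_{t=1}^T r_t(u)-\sum_{t=1}^T r_t(v_t).$$

The adversary always knows the protocol. In the **private memory model**, it also knows which sensors were active and selected in all earlier rounds. In the **exposed memory model**, it additionally sees all memories at the start of each round. This is the white-box adversary of the streaming literature [1]. Neither adversary foresees fresh coins.

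Two limits apply even to a server with unlimited memory. First, a protocol with $a<1$ activations per round has expected regret at least $(1-a)T$ when all rewards equal $1$. Second, Gerchinovitz and Lattimore [6, Thm. 1] show that if $\delta\in(0,1/4)$ and $T\ge32(n-1)\ln(2/\delta)$, then for every bandit algorithm some fixed reward sequence gives

$$\Pr\Big[R_T\ge\tfrac1{27}\sqrt{(n-1)T\ln(1/(4\delta))}\Big]\ge\delta/2.\tag{2.1}$$

## 3. Centralized Algorithm Without Renormalization

Both of our protocols run the same learning rule. It changes only the weight of the selected sensor, keeps the total weight near one without rescaling, and tolerates sampling errors.

Let $\ell=\lceil20\ln T\rceil$, and let $\varepsilon$ be the power of two in $[\sqrt{n\ell/T},\,2\sqrt{n\ell/T})$. Set

$$\beta=\varepsilon/n,\qquad \eta=2^{-22}\sqrt{\varepsilon\beta}/\ell .$$

In the upper bounds we assume that $\varepsilon\le1/16$ and that $T$ exceeds an absolute constant. Otherwise $T=O(\sqrt{nT\log T})$, and it suffices always to poll sensor $1$, or to do nothing if the budget is below one.

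> **The Squared Weights rule**
>
> Sensor $v$ has an amplitude $z_t(v)$, initially $1/\sqrt n$, and a weight $x_t(v)=z_t(v)^2$. Let $X_t=\sum_v x_t(v)$.
>
> In round $t$, set $b_t=2$ if $X_t>1$, and $b_t=0$ otherwise.
>
> If $v_t$ is selected, let $g_t$ be $r_t(v_t)-b_t+\beta/x_t(v_t)$, rounded down to a multiple of $1/T$. Add $\eta g_t$ to the amplitude of $v_t$.

The baseline $b_t$ steers the total weight toward one. The term $\beta/x_t(v_t)$ is a confidence bonus in the style of EXP3.P [3], and here it also absorbs sampling errors.

**Lemma 1.** *For any sequence of selections, $x_t(v)\ge\beta/4$, $\ |g_t|\le5$ and $|X_t-1|\le3\varepsilon$ for all $t$ and $v$.*

All amplitudes are integer multiples of $\eta/T$. So a sensor can store its amplitude, and the server can store $X_t$, in $O(\log T)$ bits.

Call a distribution $q$ on $V$ *accurate* in round $t$ if

$$|q(v)-x_t(v)|\le4\varepsilon\,x_t(v)+\beta/16\qquad\text{for all }v.\tag{3.1}$$

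By Lemma 1, the distribution $x_t/X_t$ is accurate, and every accurate $q$ satisfies

$$x_t(v)/2\le q(v)\le2x_t(v).\tag{3.2}$$

**Proposition 2.** *Suppose that in every round the law of $v_t$, given the past, $r_t$, and the event that a sensor is selected, is accurate. Then with probability at least $1-(n+1)e^{-\ell}$, the regret over the rounds with a selection is $O(\varepsilon T)=O(\sqrt{nT\log T})$.*

The proofs for Sections 3–5 are in the Appendix.

## 4. The Private Memory Model

We now show how to sample accurately while contacting only the sampled sensor.

### 4.1 Sampling from a Fixed Set

**A naive scheme.** Suppose we want uniform samples from a set $C$ that the server cannot store. We could link $C$ into a cycle and have each selected sensor name its successor. This costs one activation per round, but after one pass the adversary can predict every selection.

**Shuffling Poisson tokens.** Suppose instead that the members of $C$ are already being visited at random. Give each member a Poisson number of tokens bearing its name. At each visit, pool the tokens of the server and the sensor, and hand each token to one of the two by a fair coin. Conditioned on the visits, all token counts remain independent Poisson variables, and a visit simply averages two vectors of means. These vectors converge geometrically. Once they have converged, the bags hold nearly independent uniform samples from $C$.

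The server can now spend a token to select a member of $C$, and collect a replacement from that same member. These selections provide the visits needed to shuffle the next supply of tokens.

### 4.2 Sampling from Changing Weights

A sensor of weight $x$ is visited about once in $1/x$ rounds. Heavy sensors change weight quickly, while light ones shuffle slowly, so each range of weights needs its own schedule.

A *scale* is a power of two $h\in[\beta/8,2]$. Define

$$\phi_h(x)=\max\{0,\min\{2x-h,\ 2h-x\}\}.$$

This function is $2$-Lipschitz and vanishes outside $(h/2,2h)$. Moreover, $\sum_h\phi_h(x)=x$ for $x\in[\beta/4,2]$.

For each scale $h$, divide the rounds into consecutive blocks $B_{h,1},B_{h,2},\dots$ of length $L_h=16\ell/h$. The *snapshot* of $B_{h,j}$ is the first round of $B_{h,j-2}$, or round $1$ if $j\le2$. For a power of two $d\in[T^{-2},2]$, the *cohort* $(h,j,d)$ consists of the sensors $v$ for which the binary digit of value $d$ in $\phi_h(x_\tau(v))$ is $1$, where $\tau$ is the snapshot of $B_{h,j}$. We write $d_C$ for the digit value of cohort $C$.

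The cohort *registers* during $B_{h,j-2}$, *shuffles* during $B_{h,j-1}$, and *serves* during $B_{h,j}$. A cohort with $j\le2$ equals $V$ or $\emptyset$, and the server samples from it directly, without tokens. Let $N=800\ell$ and $M=4N$.

> **The Token Shuffling Protocol (round $t$)**
>
> For each cohort in progress, the server keeps a member count and a bag, which is initially empty. A sensor keeps its amplitude, the last round in which it was selected, and a bag for each unexpired cohort it has joined.
>
> 1. **Select.** The server picks a serving cohort $C$ with probability proportional to $d_C|C|$, using its member counts. It discards a uniformly random token from its bag for $C$, and polls and selects the sensor $v$ named on that token.
> 2. **Refill.** Sensor $v$ moves a uniformly random token from its bag for $C$ to the server's.
> 3. **Register.** For each scale $h$, if this is the first selection of $v$ in the current block $B_{h,j}$, then $v$ joins its cohorts $(h,j+2,d)$. Its weight has not changed since the snapshot, so it knows which these are. For each one, it creates a bag of $\mathrm{Poisson}(M)$ tokens named $v$, and the server increments the count.
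> 4. **Shuffle.** For each shuffling cohort that $v$ has joined, $v$ and the server pool their bags and split the tokens by independent fair coins.
> 5. **Learn.** They apply the Squared Weights rule.
>
> If a step cannot be carried out, or a bag exceeds $3M$ tokens, the server gives up and selects sensor $1$ in every round in which it has not yet polled a sensor.

**Theorem 3.** *In the private memory model, the Token Shuffling Protocol activates exactly one sensor in each round and uses $O(\log^4T)$ bits per node. Against every adversary, $R_T=O(\sqrt{nT\log T})$ with probability at least $1-T^{-2}$.*

By (2.1) with $\delta=4T^{-2}$, no centralized bandit algorithm improves on this regret bound by more than a constant factor at this confidence level, provided $T\ge64n\ln T$.

## 5. The Exposed Memory Model

An adversary who reads the server's bags can withhold reward from every sensor named in them. Sensors that wake on their own are immune to this attack, but sometimes several wake and sometimes none does. A random lookup is also immune, but costs two activations.

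If the sensors wake at total rate $\alpha$ and the server makes a lookup when nobody wakes, the expected cost is about $\alpha+2e^{-\alpha}$. The minimum of this expression is $1+\ln2$, at $\alpha=\ln2$. We show that this cost can be attained and cannot be improved.

### 5.1 Waking with a Fallback

The lookup uses weight classes and rejection, as is standard in dynamic sampling [9]. Each sensor $v$ has an integer *level* $j_v$, whose *slack* $j_v/\ell-\ln x_t(v)$ is kept in $[0,3/\ell]$. Initially, and whenever the slack leaves this range, the level is set so that the slack lies in $[1/\ell,2/\ell)$. The sensors at level $j$ form a list of length $n_j$. The server stores the lengths, sensor $i$ stores the $i$th entry of every list, and each sensor stores its own level and position.

> **The Wake-or-Lookup Protocol$(a)$ (round $t$)**
>
> Let $\alpha=\min\{a,\ln2\}$ and $\kappa=a-\alpha$.
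>
> 1. Each sensor $v$ draws $P_v\sim\mathrm{Poisson}(\alpha x_t(v))$ and wakes if $P_v\ge1$. If any sensor wakes, the server selects $v$ with probability proportional to $P_v$. This step is PMS [7].
> 2. If nobody wakes, the server selects nothing with probability $1-\kappa$. Otherwise it repeats the following until it selects a sensor:
>    - Pick a level $j$ with probability proportional to $n_je^{j/\ell}$, and a uniform position $i\le n_j$.
>    - Poll sensor $i$ to read the $i$th entry $v$ of list $j$.
>    - Poll $v$, and select it with probability $x_t(v)e^{-j/\ell}$.
> 3. If a sensor was selected, apply the Squared Weights rule. Move the sensor to another list if its level changes.

**Theorem 4.** *Let $0\le a\le1+\ln2$. In the exposed memory model, the Wake-or-Lookup Protocol uses $O(\log^3T)$ bits per node. Against every adversary,*

$$\frac1T\,\mathbb E\sum_tA_t\le a+O\Big(\sqrt{\tfrac{n\log T}{T}}+\tfrac1{\log T}\Big),\qquad \mathbb E R_T\le\rho(a)\,T+O(\sqrt{nT\log T}).$$

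*For $a=1+\ln2$ it selects a sensor in every round, and $R_T=O(\sqrt{nT\log T})$ with probability at least $1-T^{-2}$.*

### 5.2 A Matching Lower Bound

**Theorem 5.** *Let $0\le a\le1+\ln2$. Consider a protocol in the exposed memory model whose server has $s$ bits of memory, and which satisfies $\mathbb E\sum_tA_t\le aT$ against every adversary. Then some adversary forces*

$$\mathbb E R_T\ge(\rho(a)-8\theta)\,T,\qquad\text{where }\ \theta=\Big(\frac{3(s+\ln T+1)}{n}\Big)^{1/3}.$$

*This holds even if the sensors have unlimited memory and each sensor $v$ sees $r_t(v)$ before deciding whether to wake.*

The last clause covers observation-dependent activation of the kind proposed in [7, Sec. 6].

To compare the bounds, let $n\to\infty$ with $T$ polynomial in $n$ and $T/(n\log n)\to\infty$. Allow the server any memory between a sufficiently large polylogarithm and $o(n)$ bits. All error terms then vanish. The optimal average regret tends to $\rho(a)$ with exposed memory, so the threshold for no regret is $1+\ln2$. With private memory the threshold is $1$. At one activation per round, exposing the memories raises the optimal average regret from $0$ to $(\ln2)/2\approx0.347$.

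## 6. Selection of Multiple Sensors

Now let the adversary choose monotone submodular functions $f_t:2^V\to[0,1]$ with $f_t(\emptyset)=0$. As in [7], the server selects a set $S_t$ of at most $k\le n$ sensors, and can evaluate $f_t$ on sets of active sensors.

We use the online greedy reduction of Streeter and Golovin [15]. Run $k$ copies of a protocol with independent coins. Let $S_t^i$ be the set selected by the first $i$ copies, and give copy $i$ the rewards $r_t^i(v)=f_t(S_t^{i-1}\cup\{v\})-f_t(S_t^{i-1})$.

**Corollary 6.** *With $O(k\log^4T)$ bits per node, one can ensure that with probability at least $1-1/T$,*

$$\sum_tf_t(S_t)\ge(1-1/e)\max_{|S|\le k}\sum_tf_t(S)-O(k\sqrt{nT\log T}).$$

*With private memory, at most $k$ sensors are active in every round. With exposed memory, the expected average number is at most $(1+\ln2+o(1))k$ as $T/(n\log T)\to\infty$.*

*Proof.* The adversary and the other copies together form a valid adversary for copy $i$. By Theorem 3 or 4, with probability at least $1-k/T^2$ every copy has regret at most some $R=O(\sqrt{nT\log T})$. Let $F_i=\sum_tf_t(S_t^i)$, and let $F^*$ be the maximum in the statement. Monotonicity and submodularity give

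$$F^*-F_{i-1}\le k\max_u\sum_tr_t^i(u)\le k(F_i-F_{i-1}+R).$$

Hence $F^*-F_k\le(1-1/k)^kF^*+kR$. ∎

For comparison, lazyDOG uses $k\ln n+O(k)$ activations, or $O(k)$ if it may select more than $k$ sensors [7, Cor. 6 and Thm. 7].

## 7. Related Work

**Distributed selection and fast sampling.** The star network model, the activation cost and PMS are from [7]. Matias, Vitter and Ni [9] sample from changing weights in constant expected time. Sato and Ito [14] use their structure, and also a simpler rejection scheme, to run EXP3 in constant time per round. These methods read a table before they reach the sampled item. We know of no earlier protocol that removes this overhead against adaptive adversaries, and of no earlier activation lower bound above one.

**Learning with small memory.** Against oblivious adversaries, bandit learning with small memory is possible without any storage at the arms [5, 16]. Against adaptive adversaries, Peng and Rubinstein [10] show that $\tilde\Omega(\sqrt n)$ memory is necessary even with full feedback, so Theorem 3 has to use the sensors' storage. Peng and Zhang [11] and Peng and Rubinstein [10] also prove memory lower bounds against an adversary who sees the learner's mixed strategy. Our lower bound borrows from these works the idea of planting a set of good actions and attacking those likely to be played. Its new part is the exact accounting of waking against polling.

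**Bandit updates.** The Squared Weights rule is a first-order form of mirror descent with the potential of Audibert and Bubeck [2], combined with the bonus of [3]. Zimmert and Marinov [17] study a closely related linearization, TS-Prod, which adjusts all weights in every round to keep them normalized.

**Gossip and mixing.** Exchanging names to obtain random peers is the basis of gossip-based peer sampling [8]. Hiding a shuffle from an observer of the traffic was analyzed by Rackoff and Simon [13]. Our quadratic potential is standard for gossip averaging [4], and the connection between averaging and binomial splitting of particles is known [12]. What is particular to our setting is that the samples being produced are the only contacts available for producing more, while their target distribution keeps changing.

## 8. Conclusions

We determined the number of activations needed for no-regret selection of one sensor in a star network with a small server. It is $1$ when memories are private and $1+\ln2$ when they are exposed.

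The results are asymptotic. Our constants are large, we have not run experiments, and our nodes need more memory than those of [7]. Our regret bound has $\log T$ where the expected-regret bound of [7] has $\log n$, so the two agree up to a constant for polynomial horizons. Two questions remain open: whether a constant number of names per node suffices for Theorem 3, and what the exposed-memory threshold is for $k>1$.

## Appendix A. Results for the Centralized Algorithm

We write $\mathbb E_t$ for expectation given the past and $r_t$. For any adapted $Y_t\in[0,1]$ and any fixed interval of rounds,

$$\Pr\Big[\sum_tY_t>2\sum_t\mathbb E_tY_t+\ell\Big]\le e^{-\ell}.\tag{A.1}$$

Indeed, $e^y\le1+2y$ on $[0,1]$, so $\exp\sum_t(Y_t-2\mathbb E_tY_t)$ is a supermartingale. We also use $\eta\le2^{-22}\min\{\varepsilon,\sqrt\beta\}$.

**Proof of Lemma 1.** We argue by induction on $t$. Initially every weight is $1/n\ge\beta$. If all weights are at least $\beta/4$, then $-2\le g_t\le5$. We have $g_t<0$ only if $x_t(v_t)>\beta/2$, and then the new amplitude is at least $\sqrt{\beta/2}-2\eta\ge\sqrt\beta/2$. This proves the first two claims.

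The total $X_t=\|z_t\|_2^2$ can decrease only when it exceeds $1$, and the norm then falls by at most $2\eta$. So $X_t\ge(1-2\eta)^2\ge1-\varepsilon$ always.

For the upper bound, let $X_t^+=\sum_v\max\{x_t(v),2\beta\}$, so that $X_t\le X_t^+\le X_t+2\varepsilon$. We claim that $X_t^+\le1+3\varepsilon$, which holds initially.

- If $X_t\le1$, then $X_{t+1}\le(1+5\eta)^2\le1+\varepsilon$, which gives the claim.
- If $X_t>1$, then a weight can increase only if it is below $\beta$. It then stays below $2\beta$, so $X_{t+1}^+\le X_t^+$. ∎

**Proof of Proposition 2.** Include in $\mathbb E_t$ the information of whether round $t$ has a selection. Rounds without one change nothing, and we omit them from all sums.

*The learner's reward.* The sum of the amplitudes starts at $\sqrt n$, stays positive, and changes by $\eta g_t$ in round $t$. So $\sum_tg_t\ge-\sqrt n/\eta$. The bonus $\beta/x_t(v_t)$ lies in $[0,4]$, and by (3.2) its conditional mean is at most $2\beta n=2\varepsilon$. By (A.1), with probability at least $1-e^{-\ell}$,

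$$\sum_t(r_t(v_t)-b_t)\ge-\sqrt n/\eta-4\varepsilon T-4\ell.\tag{A.2}$$

*A fixed sensor's reward.* Fix $u\in V$ and let

$$D_t=\frac1\eta\Big(\frac1{z_t(u)}-\frac1{z_{t+1}(u)}\Big),\qquad\text{so that}\quad\sum_tD_t\le\sqrt n/\eta.$$

In round $t$, write $z=z_t(u)$, $x=z^2$ and $\xi=\beta/x\le4$. Let $\omega x$ be the conditional probability of selecting $u$. By (3.1) and (3.2), $|\omega-1|\le4\varepsilon+\xi/16$ and $1/2\le\omega\le2$. Let $g$ be the value that $g_t$ takes if $u$ is selected. Then

$$D_t=\frac{\mathbf 1[v_t=u]}{x}\cdot\frac{gz}{z+\eta g}=\frac{\mathbf 1[v_t=u]}{x}\Big(g-\frac{\eta g^2}{z+\eta g}\Big).$$

Since $z+\eta g\ge z/2$, we get

$$|D_t|\le10/x,\qquad \mathbb E_tD_t^2\le200\xi/\beta,\qquad \mathbb E_tD_t\ge\omega g-100\eta/z.$$

Next, $100\eta/z=100\cdot2^{-22}\sqrt{\varepsilon\xi}/\ell\le(\varepsilon+\xi)/8$. Using $|r_t(u)-b_t|\le2$, we also have

$$\omega g\ge r_t(u)-b_t-(8\varepsilon+\xi/8)+\xi/2-2/T.$$

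Together these give $\mathbb E_tD_t\ge r_t(u)-b_t-9\varepsilon+\xi/4$.

Set $\lambda=\beta/800$. Then $|\lambda D_t|\le1$ and $\lambda^2\mathbb E_tD_t^2\le\lambda\xi/4$. Since $e^{-y}\le1-y+y^2$ for $|y|\le1$,

$$\mathbb E_te^{-\lambda D_t}\le\exp\big(-\lambda(r_t(u)-b_t-9\varepsilon)\big).$$

Thus $\exp\big(\lambda\sum_t(r_t(u)-b_t-9\varepsilon-D_t)\big)$ is a supermartingale. With probability at least $1-e^{-\ell}$,

$$\sum_t(r_t(u)-b_t)\le\sqrt n/\eta+9\varepsilon T+800\ell/\beta.\tag{A.3}$$

Take a union bound over $u$ and subtract (A.2) from (A.3). The baselines cancel. Finally, $\ell\le\ell/\beta=n\ell/\varepsilon\le\varepsilon T$ and $\sqrt n/\eta=2^{22}n\ell/\varepsilon\le2^{22}\varepsilon T$. ∎

## Appendix B. Results in the Private Memory Model

We first analyze an ideal process in which the tokens are perfectly mixed, and then couple the protocol to it. There are $O(\log T)$ scales and $O(\log T)$ digit values, so at most $T^2$ cohorts begin serving by round $T$. Cohorts that begin later affect the protocol only through their bag sizes.

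### B.1 The Ideal Process

Let $y_t(v)$ be the sum of $d_C$ over the cohorts $C\ni v$ that serve in round $t$. Let $q_t=y_t/\sum_vy_t(v)$. The *ideal process* faces the same adversary and runs the same learning rule as the protocol, with these changes.

- It knows the true cohorts, and neither registers nor shuffles.
- When a cohort $C$ with $j\ge3$ begins serving, its bags are drawn afresh. The server and each member receive, independently for each $v\in C$, a $\mathrm{Poisson}(M/(|C|+1))$ number of tokens named $v$.
- Bags have no size limit. A request to an empty bag is answered with a fresh uniform name from $C$.
- If $q_t$ is undefined or not accurate, Steps 1 and 2 are replaced by a fresh draw from $x_t/X_t$.

Given the bag sizes, the names on the tokens are independent and uniform in $C$. No name is inspected until its token is discarded, so we may defer drawing it until then. Hence the law of $v_t$, given the past and $r_t$, is $q_t$ when $q_t$ is accurate and $x_t/X_t$ otherwise. In particular, (3.2) and Proposition 2 apply to the ideal process.

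For a nonempty cohort $C$ with $j\ge3$, define vectors $\mu_w\in\mathbb R^C$ for $w\in C\cup\{0\}$, where $0$ denotes the server. At the start of the shuffling block, $\mu_0=0$ and $\mu_v=Me_v$. Whenever a member $v$ is selected in that block, replace both $\mu_0$ and $\mu_v$ by their average. These vectors depend only on the history of selections and rewards. Their mean is always $\bar\mu=\frac M{|C|+1}\mathbf 1$. Let

$$\Phi_C=\sum_{w\in C\cup\{0\}}\|\mu_w-\bar\mu\|_2^2.$$

We use four events. The last three range over all nonempty cohorts with $j\ge3$ that begin serving by round $T$.

- $\mathcal E_1$: For every $v$, $h$ and interval of at most $3L_h$ rounds, at most $N$ rounds $t$ of the interval have both $v_t=v$ and $x_t(v)\le4h$.
- $\mathcal E_2$: Every member of a cohort is selected during its registration block.
- $\mathcal E_3$: Every cohort ends its shuffling block with $\Phi_C\le T^{-12}$.
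- $\mathcal E_4$: Every freshly drawn bag has at least $N$ tokens.

Set $\sigma=5\eta(N+1)$. Then $\sigma\le10^{-3}\sqrt{\varepsilon\beta}$, and so $\sigma\le\sqrt h/100$ for every scale $h$.

**Lemma 7.** *On $\mathcal E_1$ the following hold.*

*(i) If an interval $J$ has at most $3L_h$ rounds, and $x_\tau(v)\in(h/2,2h)$ for some $\tau\in J$, then $|z_t(v)-z_\tau(v)|\le\sigma$ and $x_t(v)\in(h/4,4h)$ for all $t\in J$.*

*(ii) The distribution $q_t$ is accurate in every round.*

*Proof.* (i) Take the maximal subinterval of $J$ that contains $\tau$ and on which $x_t(v)\le4h$. It contains at most $N$ selections of $v$. On this subinterval, and in any round adjacent to it, the amplitude is therefore within $\sigma$ of $z_\tau(v)$. Since $\sqrt{2h}+\sigma<\sqrt{4h}$, the subinterval is all of $J$. The lower bound follows from $\sqrt{h/2}-\sigma>\sqrt{h/4}$.

(ii) Fix $t$ and $v$, and write $x=x_t(v)=z^2$. Let $\tau_h$ be the snapshot of the current block at scale $h$, so that $[\tau_h,t]$ has at most $3L_h$ rounds. Up to the omitted low digits, $y_t(v)$ equals $\sum_h\phi_h(x_{\tau_h}(v))$. The omitted digits total $O(T^{-2}\log T)\le\beta/100$, because $\beta\ge1/T$. On the other hand, $x=\sum_h\phi_h(x)$.

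If $\phi_h(x_{\tau_h}(v))\ne\phi_h(x)$, then one of the two arguments lies in $(h/2,2h)$. By (i), $x\in(h/4,4h)$, which holds for at most four scales. At each of them the difference is at most $2\sigma(2z+\sigma)\le5\sigma z$. Since $20\sigma z\le0.02\sqrt{\varepsilon\beta x}\le0.01(\varepsilon x+\beta)$, we obtain

$$|y_t(v)-x|\le0.01\,\varepsilon x+0.02\,\beta.$$

Summing over $v$ and using Lemma 1, the total $Y=\sum_vy_t(v)$ satisfies $|Y-1|\le3.04\varepsilon$. In particular, $Y\ge0.81$. Therefore

$$|q_t(v)-x|\le\frac{|y_t(v)-x|+x|1-Y|}{Y}\le\frac{3.05\,\varepsilon x+0.02\,\beta}{0.81}\le4\varepsilon x+\frac\beta{16}.\qquad∎$$

**Lemma 8.** *In the ideal process, $\mathcal E_1,\dots,\mathcal E_4$ all hold with probability $1-O(T^{-3})$. When they do, no request is made to an empty bag.*

*Proof.* For $\mathcal E_1$, fix $v$, $h$ and an interval. By (3.2), each round is counted with conditional probability at most $8h$. By (A.1), the count is at most $2\cdot3L_h\cdot8h+\ell=769\ell\le N$, except with probability $e^{-\ell}\le T^{-20}$. There are $O(T^3\log T)$ choices to cover.

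For $\mathcal E_2$, a member of a cohort at scale $h$ keeps its snapshot weight, which exceeds $h/2$, until it is selected. So it is missed with probability at most $(1-h/4)^{L_h}\le e^{-4\ell}$.

For $\mathcal E_4$, each bag size is Poisson with mean at least $M/2=2N$. It is below $N$ with probability at most $e^{-N/4}$. For each of $\mathcal E_2$ and $\mathcal E_4$ there are $O(T^3)$ cases.

For $\mathcal E_3$, fix a cohort $C$ at scale $h$. Selecting a member $v$ during the shuffling block decreases $\Phi_C$ by $\frac12\|\mu_v-\mu_0\|^2$. Moreover,

$$\sum_{v\in C}\|\mu_v-\mu_0\|^2=\Phi_C+(|C|+1)\|\mu_0-\bar\mu\|^2\ge\Phi_C.$$

Call a round *regular* if at its start every member has weight at least $h/4$. In a regular round each member is selected with probability at least $h/8$. So the conditional expectation of the new potential is at most $(1-h/16)\Phi_C$. Let $I$ indicate that all rounds of the block so far were regular. Then $I$ is predictable and nonincreasing, and initially $\Phi_C\le nM^2$. At the end of the block,

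$$\mathbb E[I\,\Phi_C]\le nM^2(1-h/16)^{L_h}\le nM^2e^{-\ell}.$$

On $\mathcal E_1$ we have $I=1$, by Lemma 7(i) applied to the cohort's three blocks. Markov's inequality and a union bound give

$$\Pr[\mathcal E_1\setminus\mathcal E_3]\le T^2\cdot T^{12}\cdot nM^2T^{-20}=O(T^{-3}).$$

Finally, by Lemma 7(i) and $\mathcal E_1$, a member is selected at most $N$ times while its cohort serves. By $\mathcal E_4$ its bag suffices. The server's bag starts nonempty and is refilled after each use. ∎

### B.2 Proof of Theorem 3

The protocol polls one sensor per round, and no sensor ever wakes. At any time $O(\log^2T)$ cohorts are in progress. For each of them, a node stores at most a counter and $3M=O(\log T)$ names of $O(\log T)$ bits. This proves the activation and memory bounds.

For the regret, first consider the protocol without the limit on bag sizes. Fix a cohort. Until it begins serving, the coins that create and shuffle its tokens affect nothing except its own bags. They do not affect the selections, the other cohorts or, because memory is private, the adversary.

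We may therefore condition on everything else up to any time before service. Sums of independent Poisson variables are Poisson, and fair splitting of a Poisson variable gives two independent Poisson variables. By induction, the numbers of tokens of each name in each of the cohort's bags are conditionally independent and Poisson. If all members have registered, the number of tokens named $v$ at node $w$ has mean $\mu_w(v)$.

This has two consequences. First, each bag size before service is conditionally Poisson with mean at most $M$, since averaging preserves this bound. It exceeds $3M$ with probability at most $e^{(e-1)M-3M}\le e^{-M}$. Bags do not grow during service. By a union bound over rounds, nodes and cohorts in progress, the size limit changes the execution with probability $O(T^{-3})$.

Second, the protocol without the limit has an equivalent description. A cohort's bags are drawn only when it begins serving, from the product Poisson law just described.

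Couple this version with the ideal process. While the two agree, use the same coins for both, including the adversary's. When a cohort begins serving, couple the two laws of its bags optimally. After the first disagreement, continue each process separately.

Two Poisson laws are at total variation distance at most the difference of their means. So if all members of $C$ have registered and $\Phi_C\le T^{-12}$, the bags disagree with conditional probability at most

$$\sum_{w\in C\cup\{0\}}\ \sum_{v\in C}|\mu_w(v)-\bar\mu(v)|\le(n+1)\sqrt{\Phi_C}\le2T^{-5}.$$

Summed over all cohorts, such disagreements have probability at most $2T^{-3}$.

Any other first disagreement requires that the ideal process has a missed registration, a cohort with $\Phi_C>T^{-12}$, an inaccurate $q_t$, or a request to an empty bag. By Lemmas 7 and 8, this has probability $O(T^{-3})$.

Thus the protocol and the ideal process have the same selections and rewards except with probability $O(T^{-3})$. By Proposition 2, the ideal process has regret $O(\sqrt{nT\log T})$ except with probability $(n+1)T^{-20}$. The total failure probability is at most $T^{-2}$ once $T$ exceeds an absolute constant. ∎

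## Appendix C. Results in the Exposed Memory Model

**Proof of Theorem 4.** By Lemma 1, only $O(\ell\log(1/\beta))=O(\log^2T)$ levels occur. A node stores one name or one length per level, which gives the memory bound.

*Regret.* Condition on the past, including all memories, and on $r_t$. Given $\sum_vP_v$, the vector $(P_v)$ is multinomial with probabilities $x_t/X_t$. So a selection in Step 1 has law $x_t/X_t$. A trial in Step 2 proposes $v$ with probability proportional to $e^{j_v/\ell}$ and accepts it with probability $x_t(v)e^{-j_v/\ell}$. So a selection in Step 2 has the same law, and Proposition 2 applies.

A round has no selection with probability

$$(1-\kappa)e^{-\alpha X_t}=(1-\kappa)e^{-\alpha}+O(\varepsilon)=\rho(a)+O(\varepsilon),$$

and such a round adds at most $1$ to the regret. When $a=1+\ln2$ we have $\kappa=1$, so there are no such rounds. Both regret claims follow.

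*Activations.* In expectation at most $\alpha X_t$ sensors wake. Each trial in Step 2 polls at most two sensors and succeeds with probability at least $e^{-3/\ell}$. So the expected cost of Steps 1 and 2 is at most

$$\alpha X_t+2\kappa e^{-\alpha X_t}e^{3/\ell}=\alpha+2\kappa e^{-\alpha}+O(\varepsilon+1/\ell).$$

Either $\kappa=0$ or $e^{-\alpha}=1/2$, so $\alpha+2\kappa e^{-\alpha}=a$.

A change of level takes at most four polls. The server reads the last entry of the old list, writes it into the vacated position, tells that entry's owner its new position, and appends the moving sensor to its new list.

Between the setting of a level and its next change, $\ln x_t(v)$ must move by at least $1/\ell$. One selection moves it by at most $20\eta/z_t(v)$. Given that a selection occurs, the conditional mean of $1/z_t(v_t)$ is

$$\sum_v z_t(v)/X_t\le\sqrt{n/X_t}\le2\sqrt n.$$

Hence the expected total number of level changes is at most $40\ell\eta\sqrt n\,T\le\varepsilon T$. ∎

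**Proof of Theorem 5.** If $\theta\ge1/8$, the all-zero rewards suffice. Assume $\theta<1/8$.

*The good set.* For a round $t$ and a server state $\omega$, let $\pi_{t,\omega}(v)$ be the probability that $v$ is the first sensor polled if nobody wakes. This does not depend on the sensors' memories or on $r_t$, because the server has heard nothing yet. Call $v$ *heavy* for $(t,\omega)$ if $\pi_{t,\omega}(v)>1/(\theta^2n)$. At most $\theta^2n$ sensors are heavy.

We claim that there is a set $G$ with $|G|\ge\theta n/2$ such that, for every $(t,\omega)$, the non-heavy members of $G$ have total $\pi_{t,\omega}$-mass at most $2\theta$.

To see this, include each sensor in $G$ independently with probability $\theta$. For fixed $(t,\omega)$, the mass in question is a sum of independent terms in $[0,1/(\theta^2n)]$ with mean at most $\theta$. By the Chernoff bound, it exceeds $2\theta$ with probability at most $e^{-\theta^3n/3}=e^{-s-1}/T$. There are at most $2^sT$ pairs $(t,\omega)$, so these failures have total probability at most $1/e$. Also, $\Pr[|G|<\theta n/2]\le e^{-\theta n/8}<1/2$, because $\theta n\ge3/\theta^2$. Fix such a set $G$.

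*The adversary.* In round $t$, the adversary reads all memories. Let $\pi$ be $\pi_{t,\omega}$ for the current server state. For $v\in G$, let $p_v$ be the probability that $v$ wakes if its reward is $1$. Call $v$ *eager* if $p_v>\theta$.

If more than $\theta^2n$ members of $G$ are eager, set $G_t=G$. Otherwise, obtain $G_t$ from $G$ by removing all eager and all heavy sensors. Give reward $1$ to the sensors in $G_t$, and $0$ to all others.

In either case $|G\setminus G_t|\le2\theta^2n\le4\theta|G|$. Averaging over $G$ shows that, in every execution,

$$\max_u\sum_tr_t(u)\ge(1-4\theta)T.\tag{C.1}$$

*One round.* Let $r\in\{0,1\}$ be the reward collected in round $t$. We claim that for every $\lambda\in[1,2]$,

$$\mathbb E_t[A_t+\lambda(1-r)]\ge1+\ln\lambda-4\theta.\tag{C.2}$$

If more than $\theta^2n$ members of $G$ are eager, then $\mathbb E_tA_t\ge\theta^3n\ge3$, and (C.2) holds.

Otherwise, let $U$ and $W$ count the sensors that wake inside and outside $G_t$. Given the memories and $r_t$, these are independent of each other and of the server's coins. Let $F$ be the event that nobody wakes and that the first sensor polled, if there is one, lies outside $G_t$. Then

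$$A_t+\lambda(1-r)\ge U+W+\mathbf 1[U=0]+(\lambda-1)\mathbf 1_F.\tag{C.3}$$

This is immediate when $r=0$. When $r=1$, some member of $G_t$ is active. That requires a poll if $U=0$, and two polls if $F$ occurs, so (C.3) holds in this case too.

Let $m=\sum_{v\in G_t}p_v$ and $P=\Pr[U=0]$. No member of $G_t$ is heavy, so $\pi(G_t)\le2\theta$. Hence

$$\Pr[F]=P\cdot\Pr[W=0]\cdot(1-\pi(G_t))\ge P-\mathbb E_tW-2\theta.$$

Since $0\le\lambda-1\le1$, the right side of (C.3) has expectation at least $m+\lambda P-2\theta$.

No member of $G_t$ is eager, and $1-p\ge e^{-p/(1-\theta)}$ for $0\le p\le\theta$. So $P\ge e^{-m'}$, where $m'=m/(1-\theta)$. The function $y+\lambda e^{-y}$ has minimum value $1+\ln\lambda$. Therefore

$$m+\lambda P\ge(1-\theta)(m'+\lambda e^{-m'})\ge(1-\theta)(1+\ln\lambda)\ge1+\ln\lambda-2\theta,$$

which proves (C.2).

*Summing over rounds.* Take $\lambda=\min\{e^a,2\}$, so that $(1+\ln\lambda-a)/\lambda=\rho(a)$. Summing (C.2) over $t$ and using $\mathbb E\sum_tA_t\le aT$ gives

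$$\mathbb E\Big[T-\sum_tr_t(v_t)\Big]\ge(\rho(a)-4\theta)T.$$

Together with (C.1), this yields $\mathbb ER_T\ge(\rho(a)-8\theta)T$. ∎
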